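\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\eps}{\varepsilon}

\title{Deterministic Dimension Reduction for $k$-Means of Big Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that maps $n$ points in $\REAL^d$ linearly into $O(\eps^{-2}\log(k/\eps))$ dimensions and preserves the $k$-means cost of \emph{every} partition into $k$ clusters, up to a factor of $1\pm\eps$. The same holds for $k$-median and for every fixed power of the distance. The dimension matches the bound of Makarychev, Makarychev and Razenshteyn for random projections, and is optimal for $\eps\ge k^{-0.49}$.

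If each point has at most $s$ non-zero entries, the running time is $\tilde O(n^{1+\gamma}ks)\cdot\eps^{-O(1)}$ for any constant $\gamma>0$. The previous deterministic reduction whose dimension is logarithmic in $k$ needs $\eps^{-O(1)}\log k$ dimensions and time $k^{\eps^{-O(1)}+O(\log\log k)}\mathrm{poly}(nd)$.

For constant $\eps$ we also make the time sublinear in $k$, at the price of a factor polynomial in $d$. A special case is a deterministic Johnson--Lindenstrauss transform of optimal dimension whose running time is subquadratic in $n$. As an application, a sparse coreset of size $k^{O(1)}$, of the kind that Barger and Feldman construct in time exponential in $k$, is computed deterministically in almost the time of one iteration of Lloyd's algorithm.
\end{abstract}

\section{Background}

\paragraph{Clustering.}
The $k$-means cost of a partition of a point set is the sum of squared distances from the points to the means of their parts. Applications often restrict the partition, for example by capacities or fairness constraints. A useful summary of the data should therefore preserve the cost of all partitions, and not only the optimal one.

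\paragraph{Sparse Big Data.}
In document-term matrices and large graphs, the dimension $d$ may exceed the number $n$ of points, while each point has few non-zero entries. Barger and Feldman~\cite{BF} showed that such data has a deterministic summary for $k$-means whose size depends on neither $n$ nor $d$. Their construction solves $k$-means exactly with many centers, so its running time is exponential in $k$.

\paragraph{Dimension reduction.}
A random projection removes the dependence on $d$ quickly, but it may fail. There are $k^n$ partitions on which it might fail, so it is not clear how to detect a failure or how to choose the projection deterministically. Cohen-Addad, Saulpic and Schwiegelshohn~\cite[Question~1.2]{CSS} asked whether deterministic sketches for clustering can match the size of randomized ones. We answer this positively for dimension reduction, with a running time that is polynomial in all the parameters.

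\section{Related Work}

\paragraph{Random projections.}
The Johnson--Lindenstrauss lemma~\cite{JL} preserves all pairwise distances in $O(\eps^{-2}\log n)$ dimensions. The dependence on $n$ was reduced for $k$-means in~\cite{BBCGS}, and dimension $O(\eps^{-2}\log(k/\eps))$ was obtained for all fixed powers in~\cite{MMR}. A partition of $k+1$ points into $k$ non-empty parts measures one pairwise distance. Hence $\Omega(\eps^{-2}\log k)$ dimensions are necessary for $\eps\ge k^{-0.49}$, even for non-linear maps~\cite{LN}.

\paragraph{Deterministic reductions.}
All pairwise distances can be preserved deterministically in $O(\eps^{-2}\log n)$ dimensions~\cite{EIO,Siv,DGO}. These algorithms process each of the $\binom n2$ difference vectors. Principal components preserve $k$-means costs, up to an offset, in $\lceil k/\eps\rceil$ dimensions~\cite{CEMMP}. The closest work to ours is~\cite{CSS}, which obtains $\eps^{-O(1)}\log k$ dimensions in time $k^{\eps^{-O(1)}+O(\log\log k)}\mathrm{poly}(nd)$. It first builds a coreset in the style of~\cite{FSS,BF} and then embeds it. We embed first and obtain the coreset afterwards.

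\paragraph{Borrowed ideas.}
Charikar and Waingarten~\cite{CW} analyze a random projection through a small sample on which it is almost an isometry. Kirszbraun's theorem is used for clustering in~\cite{MMR}. Our list of pairs is the extractor graph of Wigderson and Zuckerman~\cite{WZ}, and expanders are used to sample Gram matrices deterministically in~\cite{BDMRSW}. We choose signs by the hyperbolic cosine method~\cite{Spe}. Section~\ref{sec:fast} uses distance sketches as in~\cite{KOR}, and finds exceptional pairs by grouping and fast matrix multiplication as in~\cite{Val,KKKO,ACW}.

\section{Our contribution}

The main technical result is an explicit list of about $nk$ pairs of input points with the following property. Any Euclidean map that preserves most of the listed distances, and does not stretch the others too much, preserves the cost of every $k$-partition; see Lemma~\ref{lem:main}. From it we obtain:
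\begin{enumerate}
\item A deterministic linear reduction to $O(\eps^{-2}\log(k/\eps))$ dimensions (Theorem~\ref{thm1}).
\item A faster construction for large $k$ (Theorem~\ref{thm2}). To our knowledge, it includes the first deterministic Johnson--Lindenstrauss transform of optimal dimension for all pairs that takes time subquadratic in $n$.
\item A deterministic sparse coreset of size independent of $n$ and $d$, in time polynomial in $k$ and $1/\eps$ (Corollary~\ref{cor}).
\end{enumerate}

\paragraph{Running time.}
For constant $\eps$, the time in Theorem~\ref{thm1} exceeds that of one Lloyd iteration by a factor of $\tilde O(n^\gamma)$. The list is built from distances alone. Thus $\tilde O(n^{1+\gamma}k)\eps^{-O(1)}$ deterministically chosen distances determine all partition costs up to $1\pm\eps$, whereas $\Omega(nk/\eps)$ queries are necessary even with randomization~\cite{FWY}. Our algorithms need random access to the input; they are not one-pass algorithms.

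\section{Notation and Main Result}

The input is a multiset $P$ of $n$ points in $\{-\Delta,\dots,\Delta\}^d$, each with at most $s$ non-zero entries, an integer $1\le k<n$, and $\eps\in(0,1/2)$. We fix constants $z\ge1$ and $\gamma\in(0,1)$, on which $O(\cdot)$ may depend. The notation $\tilde O(\cdot)$ hides powers of $\log(nd\Delta)$. In the proofs we assume that $\eps$ is below a small constant and show error $O(\eps)$. Rescaling $\eps$ then gives the statements.

\paragraph{Clustering cost.}
For weights $f:P\to[0,1]$ and a map $\varphi$ from $P$ to a Euclidean space, let $|f|=\sum_pf(p)$ and
\[
\cost_\varphi(f)=\min_c\sum_{p\in P}f(p)\norm{\varphi(p)-c}^z .
\]
We omit $\varphi$ when it is the identity. A \emph{$k$-partition} is a tuple $\mathcal F=(f_1,\dots,f_k)$ of such weights with $\sum_if_i\equiv1$, so fractional assignments are allowed. Its cost is $\cost_\varphi(\mathcal F)=\sum_i\cost_\varphi(f_i)$, and $\opt=\min_{\mathcal F}\cost(\mathcal F)$. The cases $z=2$ and $z=1$ are $k$-means and $k$-median.

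\paragraph{Reduction.}
A matrix $\Pi$ is a \emph{$(k,\eps)$-reduction} for $P$ if every $k$-partition $\mathcal F$ satisfies
\[
(1-\eps)\cost(\mathcal F)\le\cost_\Pi(\mathcal F)\le(1+\eps)\cost(\mathcal F).
\]

\paragraph{Coreset.}
As in~\cite{BF}, a \emph{$(k,\eps)$-coreset} is a weighted set together with a non-negative offset. For every set $Q$ of $k$ centers, its weighted sum of squared distances to $Q$, plus the offset, must be within a factor of $1\pm\eps$ of $\cost(P,Q)=\sum_p\min_{q\in Q}\norm{p-q}^2$.

\begin{theorem}[Deterministic reduction]\label{thm1}
A $(k,\eps)$-reduction $\Pi\in\{\pm1/\sqrt m\}^{m\times d}$ with $m=O(\eps^{-2}\log(k/\eps))$ can be computed deterministically in time $\tilde O(n^{1+\gamma}ks)\cdot\eps^{-O(1)}$.
\end{theorem}

Columns of $\Pi$ that no input point uses are positive and are not stored.

\begin{theorem}[Sublinear time in $k$]\label{thm2}
For every constant $\eps$ there is $c=\Omega(\eps^2/\log(1/\eps))$ such that a matrix as in Theorem~\ref{thm1} can be computed deterministically in time $n^{1+\gamma}k^{1-c}(d\log(n\Delta))^{O(1)}$. Moreover, a matrix with $O(\eps^{-2}\log n)$ rows that preserves all pairwise distances in $P$ up to $1\pm\eps$ can be computed deterministically in time $n^{2-c}(d\log(n\Delta))^{O(1)}$.
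\end{theorem}

\begin{corollary}[Sparse coreset]\label{cor}
A $(k,\eps)$-coreset of size $(k/\eps)^{O(\eps^{-4}\log(1/\eps))}$, in which each point is an average of $O(1/\eps^2)$ input points, can be computed deterministically in time $\tilde O(n^{1+\gamma}ks)\cdot\eps^{-O(1)}$.
\end{corollary}

The exponent in the size is larger than the $O(1/\eps^2)$ of~\cite{BF}. Running their construction on our output recovers their size, in additional time independent of $n$ and $d$. If the input is distributed, each machine can send its own coreset, since a union of coresets is a coreset.

\section{Construction}

\paragraph{Rough solution.}
A \emph{$K$-rough solution}, for $K\ge k$, is a set $B\subseteq P$ of at most $K$ points and an assignment $p\mapsto b_p\in B$ such that
\[
R:=\sum_{p\in P}r_p^z\le\frac Kk\cdot\opt,\qquad\text{where } r_p=\norm{p-b_p}.
\]
Put $\omega_p=r_p^z/R$, or $\omega_p=0$ if $R=0$, and put $\alpha=\eps^{z+2}/K$.

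\paragraph{Slots.}
Let $N\in[2n,4n)$ be a power of two. We fill $N$ slots with points: each $p$ is placed in $\lceil n\omega_p\rceil$ slots, and the remaining slots hold an arbitrary input point. The fraction $\mu_p$ of slots that hold $p$ satisfies $\mu_p\ge\omega_p/4$.

\paragraph{Buckets.}
We use the extractor of Guruswami, Umans and Vadhan~\cite{GUV}. For every integer $1\le\kappa\le\log_2N$, there is a map $\mathrm{Ext}:[N]\times[J]\to[M]$ with $J=(\log(N)/\eps)^{O(1)}$ and $M\ge2^{(1-\gamma)\kappa}$, computable in time polylogarithmic in $N/\eps$, with the following property. If a random slot $x$ takes no value with probability above $2^{-\kappa}$, and $j\in[J]$ is uniform and independent, then $\mathrm{Ext}(x,j)$ is within total variation distance $\eps$ of uniform.

Take $\kappa=\lfloor\log_2(\alpha N)\rfloor$. \emph{Bucket} $y$ contains one copy of slot $x$ for each $j$ with $\mathrm{Ext}(x,j)=y$. If $\alpha N<2$ we use $J=M=1$ instead. A bucket is \emph{small} if its size is at most $2NJ/M$, which is at most $4JN^\gamma/\alpha$. Let $Y$ be a random bucket, equal to $y$ with probability $\pi_y$ proportional to the size of $y$. A uniform element of $Y$ is then a uniform slot.

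\paragraph{The list.}
The weighted list $\mathcal L$ has three parts, each of total weight at most $1$:
\begin{itemize}
\item pairs $(p,q)$ that share a small bucket, weighted by the probability that $Y$ is small and two independent uniform elements of $Y$ hold $p$ and $q$;
\item pairs $(p,b)\in P\times B$, with weight $\mu_p/|B|$;
\item pairs in $B\times B$, with weight $1/|B|^2$.
\end{itemize}
Its length is $O(J^2N^{1+\gamma}/\alpha)=\tilde O(n^{1+\gamma}K)\eps^{-O(1)}$. A map $\varphi$ \emph{distorts} $(p,q)$ if $\norm{\varphi(p)-\varphi(q)}^2$ is not within a factor of $1\pm\eps$ of $\norm{p-q}^2$.

\paragraph{Potentials.}
We fix the signs $\sigma_{ij}$ of $\Pi$ one at a time, \emph{column by column}. Consider a pair of distinct points with $v=(p-q)/\norm{p-q}$. Let $a_i$ be the sum of $\sigma_{ij}v_j$ over the fixed entries of row $i$, let $\tau_i$ be the sum of $v_j^2$ over its other entries, and put
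\[
\rho=\frac1m\sum_{i=1}^m(a_i^2+\tau_i).
\]
Initially $\rho=1$, and at the end $\rho=\norm{\Pi v}^2$. Fixing $\sigma_{ij}$ adds $\sigma_{ij}h$ to $\rho$, where $h=2a_iv_j/m$.

A pair may be \emph{guarded} from some moment on. Let $\rho_0$ be the value of $\rho$ at that moment, and let $V$ be the sum of $h^2$ over the later steps. With $\lambda=\eps m/8$, define
\[
\Phi=\cosh\big(\lambda(\rho-\rho_0)\big)\,e^{-\lambda^2V/2},
\qquad
\Psi=\frac1m\sum_{i=1}^m\cosh(a_i)\,e^{\tau_i/2}.
\]
A guarded pair is \emph{lost} as soon as $|\rho-\rho_0|>\eps$, and its $\Phi$ is frozen from then on. Linear maps do not distort pairs of equal points, so these get no potentials.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1:} \textsc{Reduce}$(P,k,\eps)$
\begin{enumerate}
\item Compute an $O(k)$-rough solution with $|B|\le k$ (Lemma~\ref{lem:rough}).
\item Build the slots, the buckets and the list $\mathcal L$. Guard every pair in $\mathcal L$.
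\item Set $m\gets\lceil C\eps^{-2}\log(K/\eps)\rceil$ for a sufficiently large constant $C$.
\item For each used column $j$, and for $i=1,\dots,m$, choose the sign $\sigma_{ij}$ that minimizes
\[
\sum_{e\in\mathcal L}\mathrm{weight}(e)\,\Phi(e)+\sum_{p\in P}\omega_p\,\Psi(p,b_p).
\]
\item Return $\Pi=(\sigma_{ij}/\sqrt m)$.
\end{enumerate}}}
\end{center}

\paragraph{Comments.}
We describe the algorithm with exact arithmetic. All terms in Line~4 are non-negative, so it suffices to compare the two sums up to a factor of $1+1/(mns)$. Over all steps this increases the potential by a factor of at most $e$, which affects only constants.

\section{Proof of Correctness}

The first lemma is the divide-and-conquer scheme of Guha et al.~\cite{GMMMO}.

\begin{lemma}\label{lem:rough}
An $O(k)$-rough solution with $|B|\le k$ can be computed deterministically in time $\tilde O(n^{1+\gamma}ks)$.
\end{lemma}
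\begin{proof}
Given $T$ weighted points and their distances, the deterministic algorithm of Mettu and Plaxton~\cite{MP} selects $k$ of them that give an $O(1)$-approximation, in time $\tilde O(T^2)$. It applies to approximate metrics such as $z$-th powers of distances.

Split the points into groups of size $2k\lceil n^\gamma\rceil$ and run this algorithm on each group. Move each point to its center, merge coinciding points, and repeat. After $O(1/\gamma)$ rounds at most $k$ points remain. Let $b_p$ be the final position of $p$. The optima of the groups sum to at most the optimum of the current set. By Minkowski's inequality, each round therefore increases that optimum by at most a constant factor, and $R=O(\opt)$.
\end{proof}

The second lemma shows that the signs can be chosen so that few pairs are lost.

\begin{lemma}\label{lem:signs}
For every pair:
\begin{enumerate}
\item[(i)] The average of $\Phi$ over the two choices of the next sign is at most its current value. The same holds for $\Psi$.
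\item[(ii)] If $\rho\le2$ has held so far, then the sum of $h^2$ over all steps, including the next one, is at most $8/m$.
\item[(iii)] If the pair is lost, and $\rho\le2$ held before that step, then $\Phi\ge\frac12e^{\eps^2m/16}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from $\frac12(\cosh(x+y)+\cosh(x-y))=\cosh x\cosh y\le e^{y^2/2}\cosh x$.

When $\sigma_{ij}$ is fixed, $a_i$ still has the value it had at the start of column $j$. At that moment $\sum_ia_i^2\le m\rho\le2m$. Column $j$ thus contributes at most $8v_j^2/m$, and summing over $j$ gives (ii).

For a lost pair, (ii) gives $\Phi\ge\frac12\exp(\lambda\eps-4\lambda^2/m)=\frac12e^{\eps^2m/16}$, which is (iii).
\end{proof}

The third lemma says that a typical bucket estimates the mean of a vector-valued function, with an error that does not depend on the dimension. For a function $F$ on the slots, let $\bar F$ be its mean and let $F_y$ be its mean over bucket $y$. Let $\norm F_1$ and $\norm F_\infty$ be the mean and the maximum of $\norm{F(x)}$.

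\begin{lemma}\label{lem:bucket}
The bucket $Y$ is small with probability at least $1-2\eps$. For every function $F$ from the slots to a Euclidean space,
\[
\E\norm{F_Y-\bar F}=O\Big(\eps\norm F_1+\frac\alpha\eps\norm F_\infty\Big).
\]
\end{lemma}
\begin{proof}
Both claims are trivial if there is one bucket. Otherwise $\pi$ is within distance $\eps$ of uniform. A bucket that is not small has $\pi_y-1/M>\pi_y/2$, which proves the first claim.

Since $\E F_Y=\bar F$ for every function, each real function $F$ satisfies
\begin{equation}\label{eq:trivial}
\E|F_Y-\bar F|\le2\norm F_1 .
\end{equation}
Suppose that $F$ takes values in $[0,1]$ and $\bar F\ge\alpha$. Draw a slot with probability proportional to $F$. No slot has probability above $1/(\alpha N)\le2^{-\kappa}$, and the extractor outputs $y$ with probability $\pi_yF_y/\bar F$. This distribution is within $2\eps$ of $\pi$, so $\E|F_Y-\bar F|\le4\eps\bar F$. If $\bar F<\alpha$, then~\eqref{eq:trivial} gives the bound $2\alpha$. Scaling and splitting into positive and negative parts, we obtain for every real function
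\begin{equation}\label{eq:scalar}
\E|F_Y-\bar F|\le4\eps\norm F_1+4\alpha\norm F_\infty .
\end{equation}

Now let $F$ be vector-valued and let $g$ be a standard Gaussian vector. Write $\langle g,F\rangle=F'+F''$, where $F'$ keeps the values with $|\langle g,F(x)\rangle|\le\norm{F(x)}/\eps$ and is zero elsewhere. Then $\norm{F'}_\infty\le\norm F_\infty/\eps$, $\E_g\norm{F'}_1\le\norm F_1$ and $\E_g\norm{F''}_1\le\eps\norm F_1$. Apply~\eqref{eq:scalar} to $F'$ and~\eqref{eq:trivial} to $F''$, and average over $g$ using $\E_g|\langle g,v\rangle|=\sqrt{2/\pi}\,\norm v$.
\end{proof}

We can now prove the main lemma. Its two conditions can be checked by scanning the list.

\begin{lemma}\label{lem:main}
Let $\varphi$ be any map from $P$ to a Euclidean space, and let $r'_p=\norm{\varphi(p)-\varphi(b_p)}$. Suppose that
\begin{enumerate}
\item[(a)] the pairs of $\mathcal L$ that $\varphi$ distorts have total weight at most $\alpha^4/200$, and
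\item[(b)] $\sum_{p:\,r'_p>2r_p}(r'_p)^z\le\eps^zR/K$.
\end{enumerate}
Then every $f:P\to[0,1]$ satisfies $|\cost_\varphi(f)-\cost(f)|=O(\eps)\cdot(\cost(f)+R/K)$.
\end{lemma}
\begin{proof}
Let $\varphi_1$ be the identity and $\varphi_2=\varphi$, and let $c_j$ attain $\cost_{\varphi_j}(f)$. Put
\[
\Gamma=\cost(f)+\cost_\varphi(f)+R/K .
\]
It suffices to show that the two costs differ by $O(\eps\Gamma)$, and we may assume that $\Gamma$ and $|f|$ are positive. Define
\[
u=(\Gamma/|f|)^{1/z},\qquad D_p=\max\{u,\ \norm{\varphi_1(p)-c_1},\ \norm{\varphi_2(p)-c_2}\},
\]
so that $\sum_pf(p)D_p^z\le2\Gamma$. We use the following consequence of Minkowski's inequality.
\begin{quote}
$(*)$ If a set of total weight at least $|f|/2$ has cost $O(\Gamma)$ at each of two centers, then these centers are at distance $O(u)$.
\end{quote}

\emph{Moving points to $B$.}
Call $p$ \emph{kept} if $r_p\ge\eps D_p$. Let $\tilde p=p$ for kept points and $\tilde p=b_p$ for the others. For non-negative weights $w$, let
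\[
C_j(w,c)=\sum_pw(p)\norm{\varphi_j(\tilde p)-c}^z,\qquad C_j(w)=\min_cC_j(w,c).
\]
We have $\sum_pf(p)\norm{\varphi_j(p)-\varphi_j(\tilde p)}^z=O(\eps^z\Gamma)$, where for $j=2$ we use (b). By Minkowski's inequality, $C_j(f,c_j)=O(\Gamma)$ and
\begin{equation}\label{eq:move}
|C_j(f)-\cost_{\varphi_j}(f)|=O(\eps\Gamma).
\end{equation}
Let $\tilde c_j$ attain $C_j(f)$. By $(*)$, $\norm{\tilde c_j-c_j}=O(u)$, and so $\norm{\varphi_j(p)-\tilde c_j}=O(D_p)$ for every $p$.

\emph{Encoding optimality.}
Since $\tilde c_j$ is a minimizer, there are subgradients $g_{j,p}$ of $c\mapsto\norm{\varphi_j(\tilde p)-c}^z$ at $\tilde c_j$ with $\sum_pf(p)g_{j,p}=0$. For a kept point, $\norm{g_{j,p}}=O(D_p^{z-1})$. Hence the vector
\[
\xi_p=\big(u^z,\ \norm{\varphi_1(p)-\tilde c_1}^z,\ \norm{\varphi_2(p)-\tilde c_2}^z,\ u\,g_{1,p},\ u\,g_{2,p}\big)
\]
has norm $O(D_p^z)$. Let $F$ equal $f(p)\xi_p/\mu_p$ on the slots of each kept point $p$, and zero on the other slots. Then $\norm F_1=O(\Gamma)$. Kept points satisfy $D_p\le r_p/\eps$ and $\mu_p\ge r_p^z/(4R)$, so $\norm F_\infty=O(R/\eps^z)$.

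\emph{Choosing a sample.}
Draw $Y$, and then draw $t=\lceil\alpha^{-2}\rceil$ independent uniform elements of $Y$. The expected distance from the sample mean of $F$ to $F_Y$ is at most $\norm F_\infty/\sqrt t$. By Lemma~\ref{lem:bucket}, its expected distance from $\bar F$ is
\[
O(\eps\Gamma+\alpha R/\eps^{z+1})=O(\eps\Gamma).
\]
By Markov's inequality, this distance is $O(\eps\Gamma)$ with probability at least $1/2$.

By (a), no pair in $B\times B$ is distorted, since each has weight at least $1/K^2$. The probability that $Y$ is not small, or that a sampled point forms a distorted pair with another sampled point or with a point of $B$, is at most
\[
2\eps+(t^2+tK)\alpha^4/200<1/2 .
\]
Hence there is a sample whose mean is within $O(\eps\Gamma)$ of $\bar F$ and whose union with $B$ contains no distorted pair. Fix such a sample.

If a kept point $p$ was drawn $t_p$ times, put $w(p)=f(p)t_p/(t\mu_p)$. For the other points put $w(p)=f(p)$. The error of the sample mean is $\sum_{p\text{ kept}}(w(p)-f(p))\xi_p$. Reading its coordinates gives, for $j=1,2$,
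\[
|w|\ge|f|/2,\qquad |C_j(w,\tilde c_j)-C_j(f)|=O(\eps\Gamma),\qquad \Big\lVert\sum_pw(p)g_{j,p}\Big\rVert=O(\eps\Gamma/u).
\]

\emph{Comparing the costs.}
Let $\hat c_j$ attain $C_j(w)$. By $(*)$, $\norm{\hat c_j-\tilde c_j}=O(u)$. By convexity,
\[
C_j(w,\tilde c_j)\ge C_j(w)\ge C_j(w,\tilde c_j)+\Big\langle\sum_pw(p)g_{j,p},\ \hat c_j-\tilde c_j\Big\rangle\ge C_j(w,\tilde c_j)-O(\eps\Gamma).
\]
Therefore
\begin{equation}\label{eq:sample}
|C_j(w)-C_j(f)|=O(\eps\Gamma).
\end{equation}
Every $\tilde p$ with $w(p)>0$ lies in the sample or in $B$. On these points, $\varphi$ and its inverse are both $(1+O(\eps))$-Lipschitz. Kirszbraun's theorem~\cite{Kir} states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Applying the two extensions to $\hat c_1$ and $\hat c_2$ gives $C_2(w)=(1\pm O(\eps))C_1(w)$. Together with~\eqref{eq:move} and~\eqref{eq:sample}, this proves the lemma.
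\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
The potential in Line~4 starts at a value of at most $3+\sqrt e<5$. By Lemma~\ref{lem:signs}(i) it never increases. Every pair of $\mathcal L$ that $\Pi$ distorts was lost. By Lemma~\ref{lem:signs}(iii), these pairs have total weight at most $\delta=10e^{-\eps^2m/16}$.

For $r_p>0$, the final value of $\rho$ for the pair $(p,b_p)$ is $(r'_p/r_p)^2$. By convexity,
\[
(r'_p/r_p)^{2z}\le\frac1m\sum_i|a_i|^{2z}=O(\Psi(p,b_p)),
\]
so $\sum_p\omega_p(r'_p/r_p)^{2z}=O(1)$. If $r'_p>2r_p$, then $(p,b_p)$ is distorted, and its weight is at least $\omega_p/(4K)$. The Cauchy--Schwarz inequality gives
\[
\sum_{p:\,r'_p>2r_p}(r'_p)^z=R\sum_{p:\,r'_p>2r_p}\omega_p(r'_p/r_p)^z=O\big(R\sqrt{K\delta}\big).
\]
For a sufficiently large $C$ in Line~3, conditions (a) and (b) of Lemma~\ref{lem:main} follow. Summing that lemma over the parts of a $k$-partition $\mathcal F$ gives
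\[
|\cost_\Pi(\mathcal F)-\cost(\mathcal F)|=O(\eps)\big(\cost(\mathcal F)+kR/K\big)=O(\eps)\cost(\mathcal F),
\]
since $kR/K\le\opt\le\cost(\mathcal F)$.

The potentials of a pair change only in the at most $2s$ columns where its two points differ, and each change takes $O(1)$ operations. After sorting the pairs by column, Line~4 therefore takes time $\tilde O(|\mathcal L|ms)$. Since $K=O(k)$, the claimed time and dimension follow.
\end{proof}

For the corollary we take $z=2$. We use the identity $\sum_pf(p)\norm{p-q}^2=\cost(f)+|f|\,\norm{\mean(f)-q}^2$, where $\mean(f)$ is the weighted mean. The rings follow~\cite{Chen}, and the replacement of cells by their means follows~\cite{FSS,BF}.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Run Algorithm~1 with $\eps^2$ in place of $\eps$, so that $m=O(\eps^{-4}\log(k/\eps))$. If $R=0$, then $B$ with its multiplicities is an exact coreset, so assume $R>0$. A \emph{ring} is a set $\{p: b_p=b,\ 2^i\le r_p<2^{i+1}\}$. It is \emph{heavy} if its sum of $r_p^2$ is at least $\eps^3R/k^2$. There are at most $k^2/\eps^3$ heavy rings. Call their points heavy and all other points light. Fix centers $Q=\{q_1,\dots,q_k\}$ and let $\Gamma=\cost(P,Q)$. Then $R=O(\Gamma)$.

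\emph{Light points.}
Replace each light point $p$ by $b_p$, and add $r_p^2$ to the offset. For $q\in Q$, this changes $\norm{p-q}^2$ by at most $2r_p\norm{b_p-q}$. The change is at most $2\eps(r_p^2+\norm{b_p-q}^2)$ unless $\eps\norm{b_p-q}<r_p<\norm{b_p-q}/\eps$, and in that case it is at most $2r_p^2/\eps$. Over all $q\in Q$, the second case involves $O(k^2\log(1/\eps))$ rings, none of them heavy. The total error is $O(\eps\Gamma)$.

\emph{Heavy points.}
Split each heavy ring into cells. Its points with $r'_p>2r_p$ form one cell. Its other points have images within distance $2^{i+2}$ of $\Pi b$, and we split them by a grid of side $\eps^22^i/\sqrt m$ in $\REAL^m$. By a volume bound there are $O(\eps^{-2})^m$ cells per ring, which gives the claimed size. Let $\psi(p)$ be $\Pi b$ in the first kind of cell, and a fixed corner of the grid cube in the second. Then $\psi$ is constant on cells, and by condition (b),
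\begin{equation}\label{eq:psi}
\sum_{p\text{ heavy}}\norm{\Pi p-\psi(p)}^2=O(\eps^4R).
\end{equation}
Replace each cell $X$ by its mean, with weight $|X|$, and add its $1$-mean cost to the offset. The heavy points are now charged $\sum_X\min_{q\in Q}\sum_{p\in X}\norm{p-q}^2$, which is at least their true cost.

For the upper bound, let $f_i$ be the indicator of the heavy points that are assigned to their closest center $q_i$, omitting empty parts. Let $g_i$ be obtained by averaging $f_i$ over each cell, and let $h_i=(f_i+g_i)/2$. The three functions give the same mass to each cell, so they have the same $\cost_\psi$. By~\eqref{eq:psi}, Minkowski's inequality and Lemma~\ref{lem:main}, the sums $\sum_i\cost(f_i)$, $\sum_i\cost(g_i)$ and $\sum_i\cost(h_i)$ agree up to $O(\eps^2\Gamma)$. The identity
\[
\cost(h_i)=\tfrac12\cost(f_i)+\tfrac12\cost(g_i)+\tfrac14|f_i|\,\norm{\mean(f_i)-\mean(g_i)}^2
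\]
then yields $\sum_i|f_i|\,\norm{\mean(f_i)-\mean(g_i)}^2=O(\eps^2\Gamma)$. Since $g_i$ is constant on cells and $\sum_ig_i=1$ on the heavy points, the charge is at most
\[
\sum_{i,p}g_i(p)\norm{p-q_i}^2=\sum_i\big(\cost(g_i)+|f_i|\,\norm{\mean(g_i)-q_i}^2\big)\le\sum_{i,p}f_i(p)\norm{p-q_i}^2+O(\eps\Gamma),
\]
where the last step uses the Cauchy--Schwarz inequality. Thus we have a $(k,O(\eps))$-coreset. In particular, its offset is $O(\opt)$.

\emph{Sparsity.}
In a cell with mean $\bar p$ and variance $\nu$, choose $\lceil\eps^{-2}\rceil$ points greedily, with repetitions, each time minimizing the squared norm of the running sum of $p-\bar p$. A uniform choice increases this quantity by $\nu$ in expectation, so the greedy choice increases it by at most $\nu$. The average of the chosen points is therefore within $\eps\sqrt\nu$ of $\bar p$. Using these averages in place of the means changes the square root of any cost by $O(\eps\sqrt{\opt})$. This step takes time $\tilde O(ns/\eps^2)$.
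\end{proof}

\section{Why does it work?}

A randomized analysis can fix a good sample first and draw the projection afterwards. A deterministic algorithm does not know which sample will suit a given cluster. We therefore make the projection accurate on almost all the samples of an explicit family, and show that every cluster is well represented by at least half of them. Some sample has both properties. It may depend on the cluster and on the projection, so no union bound over partitions is needed.

The family can be explicit because convexity reduces the quality of a sample to a single vector average. In Euclidean space such an average is about as easy to estimate as a scalar one.

\section{Faster Construction for Large $k$}\label{sec:fast}

For $k=n-1$, Algorithm~1 guards all pairs. In this section we guard only a sparse graph at first, and start to guard any other pair when its value of $\rho$ begins to drift.

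Here $\eps\le1/5$ is a constant and $\ell=dm\log(n\Delta)$. At a given moment, a pair is \emph{calm} if $|\rho-1|\le\eps$ or its points are equal. It is \emph{drifting} if $3\eps<|\rho-1|\le1$.

\begin{lemma}\label{lem:list}
There is $c=\Omega(\eps^2/\log(1/\eps))$ with the following property. For every set $X$ of $T$ input points we can construct a graph on $X$ such that, at any moment when all its edges are calm, the drifting pairs of $X$ can be listed. Both tasks take deterministic time $T^{2-c}\ell^{O(1)}$.
\end{lemma}
\begin{proof}
At each moment there is a known matrix $W$, with at most $m(d+1)$ rows, such that every pair $(x,x')$ has $\rho=\norm{Wv}^2/\norm v^2$, where $v=x-x'$. A \emph{scale} is a power of two $r\in[1,2\sqrt d\Delta]$. There are at most $\ell$ scales.

\emph{A test with a short message.}
Let $G$ and $G'$ have $m_0=O(\eps^{-2})$ rows and $4$-wise independent entries $\pm1/\sqrt{m_0}$. By Chebyshev's inequality, with probability at least $0.9$ they preserve the norms of $v$ and of $Wv$, respectively, up to $1\pm\eps/100$. Let $y(x)$ be the pair $(Gx,G'Wx)$, with each coordinate rounded down to a multiple of $\eps r/(100\sqrt{m_0})$. Let $\mathcal A$ be the set of grid vectors $(u,u')$ with
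\[
r/2\le\norm u\le3r,\qquad\norm{u'}\le3r,\qquad\big|\norm{u'}^2/\norm u^2-1\big|\ge2\eps .
\]
Then $\log|\mathcal A|=O(\eps^{-2}\log(1/\eps))$.

Suppose that the two norms are preserved, that $\rho\le2$, and that $(u,u')=y(x)-y(x')$ has $\norm u\ge r/2$. Then $\norm u/\norm v$ and $\norm{u'}/\norm v$ are within $\eps/25$ of $1$ and $\sqrt\rho$, so $\norm{u'}^2/\norm u^2$ is within $\eps/2$ of $\rho$. Consequently, whenever the norms are preserved, $y(x)-y(x')$ lies outside $\mathcal A$ for a calm pair, and inside $\mathcal A$ for a drifting pair with $\norm v\in[r,2r)$.

Let $\chi$ be a random hash function with $O(\log|\mathcal A|)$ output bits and collision probability at most $1/(10|\mathcal A|)$. A polynomial fingerprint followed by a pairwise independent hash achieves this with $O(\log\ell)$ random bits. The \emph{message} of $x$ is $\chi(y(x))$, and $x'$ \emph{accepts} it if it equals $\chi(y(x')+a)$ for some $a\in\mathcal A$. A calm pair is accepted with probability at most $0.2$ at every scale. A drifting pair is accepted with probability at least $0.9$ at its own scale.

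Taking a majority over $O(\log(1/\beta))$ repetitions along an expander walk reduces both errors to $\beta$, using $\ell^{O(1)}\beta^{-O(1)}$ seeds~\cite{HLW}. Let $H(x,x')$ be the sum of the acceptance probabilities over all scales. Then $H\ge0$ everywhere, $H\le\ell\beta$ on calm pairs, and $H\ge1/2$ on drifting pairs. Enumerating the scale, the seed and the message expresses $H$ as a sum of
\[
L\le\ell^{O(1)}\beta^{-O(\log|\mathcal A|)}
\]
terms of the form $\theta\,\mathbf 1_U(x)\mathbf 1_{U'}(x')$ with $0\le\theta\le1$. All the sets $U,U'$ can be computed in time $TL\ell^{O(1)}$. The bound on $L$ is the same at every moment.

\emph{The graph.}
Repeat some points so that $T$ is a square. Take a power of the Margulis expander on $X$ whose non-trivial normalized eigenvalues are at most $\beta/L$ in absolute value~\cite{HLW}. Its degree is $(L/\beta)^{O(1)}$. Set $\beta=T^{-2c}/2$, where $c=\Theta(1/\log|\mathcal A|)$ is small enough that both $L$ and the degree are at most $T^{0.1}\ell^{O(1)}$. If all edges are calm, applying the expander mixing lemma to each of the $L$ terms gives
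\begin{equation}\label{eq:few}
\frac1{T^2}\sum_{x,x'\in X}H(x,x')\le\ell\beta+L\cdot\frac\beta L\le2\ell\beta .
\end{equation}

\emph{Listing.}
Split $X$ into groups of $g=\lceil\beta^{-1/4}\rceil$ points. The sums of $H$ over all pairs of groups are the entries of the product of a $\lceil T/g\rceil\times L$ matrix and an $L\times\lceil T/g\rceil$ matrix. Coppersmith's algorithm~\cite{Cop} multiplies an $x\times x^{0.17}$ matrix by an $x^{0.17}\times x$ matrix with $x^2\log^{O(1)}x$ operations. Splitting the inner dimension into $\ell^{O(1)}$ pieces, we obtain all the sums in time $(T/g)^2\ell^{O(1)}$.

Every drifting pair belongs to a pair of groups whose sum is at least $1/2$. By~\eqref{eq:few} there are at most $4\ell\beta T^2$ such pairs of groups, and we search each in time $g^2\ell^{O(1)}$. The total time is $\sqrt\beta\,T^2\ell^{O(1)}=T^{2-c}\ell^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:cliques}
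Given subsets of $P$, each of size at most $T$ and of total size $Z$, we can compute in deterministic time $ZT^{1-c}\ell^{O(1)}$ a matrix $\Pi\in\{\pm1/\sqrt m\}^{m\times d}$, with $m=O(\eps^{-2}\log n)$, that preserves all squared distances within each subset up to $1\pm5\eps$.
\end{lemma}
\begin{proof}
Let $m=\lceil64\eps^{-2}\ln(2n)\rceil$. At the start, guard the edges of the graph of Lemma~\ref{lem:list} on each subset. Choose each sign to minimize the sum of $\Phi$ over the guarded pairs. After each sign, list the drifting pairs in each subset and guard those that are not yet guarded.

We show by induction that no pair is lost, and that every unguarded pair within a subset has $|\rho-1|\le3\eps$. Assume this up to some step. By Lemma~\ref{lem:signs}(ii), each step so far, and the next one, changes $\rho$ by at most $\sqrt{8/m}\le\eps$. Hence every guarded pair has $|\rho_0-1|\le4\eps$ and $\rho\le1+5\eps\le2$.

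Guarding a pair adds $1$ to the potential, and choosing a sign does not increase it. The potential is thus at most $n^2$. A lost pair would contribute at least $(2n)^4/2$ by Lemma~\ref{lem:signs}(iii), so no pair is lost in the next step. In particular all edges remain calm, and the listing succeeds. An unguarded pair that now has $|\rho-1|>3\eps$ has $|\rho-1|\le4\eps\le1$, so it is listed and guarded. This completes the induction, and all final values satisfy $|\rho-1|\le5\eps$.

There are $md\le\ell$ steps, and the number of guarded pairs is bounded by the time spent on building the graphs and on listing. The time bound follows.
\end{proof}

We also need a faster rough solution. It uses the shifted grids of Chan~\cite{Chan}.

\begin{lemma}\label{lem:grid}
A $K$-rough solution with $K=k(d\log(n\Delta))^{O(1)}$ can be computed deterministically in time $n(d\log(n\Delta))^{O(1)}$.
\end{lemma}
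\begin{proof}
For each level $i=0,\dots,I=\lceil\log_2(2\Delta)\rceil$ and each shift $j=0,\dots,d$, take the grid with boundaries $2^i(\mathbb Z+j/(d+1))$ in every coordinate. A point is \emph{deep} in this grid if each of its coordinates is at distance at least $\delta_i=2^i/(2d+2)$ from the boundaries. Each coordinate rules out at most one shift, so every point is deep in some grid of each level.

In each grid select the $k$ cells with the most deep points, and add to $B$ an input point from each non-empty selected cell. Assign $p$ to the point of a selected cell of lowest level that contains $p$, or to any point of $B$ if there is no such cell.

A deep point at distance less than $\delta_i$ from an optimal center lies in the cell of that center. Hence the selected cells of one grid miss at most $\opt/\delta_i^z$ deep points. It follows that at most $(d+1)\opt/\delta_i^z$ points lie in no selected cell of level $i$. A point assigned at level $0$ has $r_p=0$. A point assigned at level $i+1$ was missed at level $i$, and has $r_p\le\sqrt d\,2^{i+1}$. The remaining points were missed at level $I$, and have $r_p\le\sqrt d\,2^I$. Summing over the levels gives $R=O(d^{O(1)}I)\cdot\opt$, while $|B|\le k(d+1)(I+1)$.
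\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
The statement about all pairs is Lemma~\ref{lem:cliques} for the single subset $P$. We prove the first statement with $2\gamma$ in place of $\gamma$, which suffices. If $k\le n^\gamma$, it follows from Theorem~\ref{thm1}.

Otherwise, take the rough solution of Lemma~\ref{lem:grid} and build the slots and buckets, without writing down $\mathcal L$. Split $P$ into groups of at most $|B|$ points, as few as possible. Apply Lemma~\ref{lem:cliques}, with $\eps/5$, to the small buckets and to the union of $B$ with each group. These subsets have size at most $n^\gamma k\ell^{O(1)}$ and total size $n\ell^{O(1)}$, so the time is $n^{1+\gamma}k^{1-c}\ell^{O(1)}$.

Every pair of $\mathcal L$ lies in one of the subsets, so none is distorted. Conditions (a) and (b) of Lemma~\ref{lem:main} therefore hold, and we conclude as in Theorem~\ref{thm1}. The dimension is $O(\eps^{-2}\log n)=O(\eps^{-2}\log k)$, since $k>n^\gamma$.
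\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACW} J.~Alman, T.~M. Chan and R.~Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. SODA, 2020.
\bibitem{BF} A.~Barger and D.~Feldman. $k$-Means for streaming and distributed big sparse data. SDM, 2016. arXiv:1511.08990.
\bibitem{BBCGS} L.~Becchetti, M.~Bury, V.~Cohen-Addad, F.~Grandoni and C.~Schwiegelshohn. Oblivious dimension reduction for $k$-means: beyond subspaces and the Johnson--Lindenstrauss lemma. STOC, 2019.
\bibitem{BDMRSW} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva and D.~P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. ITCS, 2024.
\bibitem{Chan} T.~M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
\bibitem{CW} M.~Charikar and E.~Waingarten. The Johnson--Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. SODA, 2025.
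\bibitem{Chen} K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput., 2009.
\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC, 2015.
\bibitem{CSS} V.~Cohen-Addad, D.~Saulpic and C.~Schwiegelshohn. Deterministic clustering in high dimensional spaces: sketches and approximation. FOCS, 2023. arXiv:2310.04076.
\bibitem{Cop} D.~Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
\bibitem{DGO} D.~Dadush, C.~Guzm\'an and N.~Olver. Fast, deterministic and sparse dimensionality reduction. SODA, 2018.
\bibitem{EIO} L.~Engebretsen, P.~Indyk and R.~O'Donnell. Derandomized dimensionality reduction with applications. SODA, 2002.
\bibitem{FSS} D.~Feldman, M.~Schmidt and C.~Sohler. Turning big data into tiny data. SODA, 2013.
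\bibitem{FWY} M.~Fernandez, D.~P. Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML, 2019.
\bibitem{GMMMO} S.~Guha, A.~Meyerson, N.~Mishra, R.~Motwani and L.~O'Callaghan. Clustering data streams: theory and practice. IEEE TKDE, 2003.
\bibitem{GUV} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. J. ACM, 2009.
\bibitem{HLW} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
\bibitem{KKKO} M.~Karppa, P.~Kaski, J.~Kohonen and P.~\'O~Cath\'ain. Explicit correlation amplifiers for finding outlier correlations in deterministic subquadratic time. ESA, 2016.
\bibitem{Kir} M.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934.
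\bibitem{KOR} E.~Kushilevitz, R.~Ostrovsky and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
\bibitem{LN} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. FOCS, 2017.
\bibitem{MMR} K.~Makarychev, Y.~Makarychev and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC, 2019.
\bibitem{MP} R.~R. Mettu and C.~G. Plaxton. The online median problem. SIAM J. Comput., 2003.
\bibitem{Siv} D.~Sivakumar. Algorithmic derandomization via complexity theory. STOC, 2002.
\bibitem{Spe} J.~Spencer. Balancing games. J. Combin. Theory Ser. B, 1977.
\bibitem{Val} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.
\bibitem{WZ} A.~Wigderson and D.~Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. Combinatorica, 1999.
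\end{thebibliography}
\end{document}
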